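\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\LL}{\mathbb{L}}

\title{A Direct Proof of the Error Decomposition\\ for Meta-Learning from Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jeon, Lee, Lei, and Van Roy showed that the optimal log-loss in meta-learning from sequences is the sum of an irreducible error, a meta-estimation error, and an intra-document estimation error. Their proof splits the loss of each token and reassembles the pieces with five applications of chain rules. We obtain the theorem from a single cancellation among likelihoods of whole documents. The proof takes three equalities and uses nothing about entropy or mutual information beyond their definitions. It covers arbitrary parameter spaces, arbitrary dependence within documents, and countable vocabularies, even when entropies are infinite.
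\end{abstract}

\section{Introduction}

A pretrained language model can adapt to a new task from its prompt alone. One account of this ability, known as in-context learning (ICL), is that the model performs Bayesian inference about the task \citep{xie2022}. \citet{jeon2024a} made this account quantitative for a corpus in which all documents share a parameter $\psi$ and document $m$ has its own parameter $\theta_m$. Their main result (Theorem 4.2 of that paper) divides the optimal prediction error into three parts: the randomness of the tokens, the cost of learning $\psi$, and the cost of learning each $\theta_m$ once $\psi$ is known.

In this work, we give a simpler proof of that theorem. Consider three predictors. The first is told nothing, the second is told $\psi$, and the third is told every $\theta_m$. If they assign probabilities $p$, $g$, and $f$ to the observed corpus, then
$$\frac1p\ =\ \frac1f\cdot\frac gp\cdot\frac fg .$$
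The expected logarithm of the left side is the total error, and the expected logarithms of the three factors are its three parts. Both $f$ and $g$ are products over documents, so the last factor splits into one term per document. We never need to ask how much information an individual token carries.

We first fix notation and illustrate the method on one sequence. We then turn to meta-learning, prove the main result (Theorem \ref{th:main}), and compare the proof with the original.

\section{Related Works}

\paragraph{In-context Learning.}
The theorem we prove is due to \citet{jeon2024a}. The conference version \citep{jeon2024b} states the decomposition with the two estimation terms only, and the monograph of \citet{jeonvanroy2024} also presents it. \citet{wakayama2026} give a different decomposition of ICL risk, under squared loss. \citet{feder2026} compare trained transformers with a Bayesian predictor that knows the task prior, which is the second of our three predictors.

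\paragraph{Meta-learning.}
\citet{baxter1997} analyzed the cumulative information loss of hierarchical Bayesian learners. Building on \citet{xu2022}, \citet{jose2022} bounded the excess log-loss on a new task by the same two mutual information terms that appear below, for data that are iid within each task.

\paragraph{Universal Prediction.}
The devices we use are classical. That sequential predictions multiply to a joint probability underlies prequential statistics \citep{dawid1984} and universal prediction \citep{merhav1998}. It gives the familiar identification of cumulative Bayes risk with mutual information; see \citet{haussler1997}. Comparing a two-level mixture with the mixture over a single class is central to hierarchical universal coding \citep{feder1996}. Treating mutual information as the mean of a log-likelihood ratio is the information density method of \citet{pinsker1964}. Our contribution is only to arrange these ideas so that the whole decomposition comes out at once.

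\section{Learning from Sequential Data}

\subsection{Entropy and Mutual Information}\label{sec:defs}

Let $X$ take countably many values, and let $Y,Z$ be arbitrary random variables. We write $\PP(X|Y)$ for the conditional pmf $x\mapsto\PP(X=x|Y)$ evaluated at $x=X$, and likewise $\PP(X)$. These random variables lie in $(0,1]$ almost surely. We use the standard definitions
\begin{equation}\label{eq:defs}
\HH(X|Y)=\E\left[\ln\frac{1}{\PP(X|Y)}\right],
\qquad
\II(X;Y|Z)=\E\left[\ln\frac{\PP(X|Y,Z)}{\PP(X|Z)}\right],
\end{equation}
with $Z$ omitted for $\II(X;Y)$.

Both integrands have integrable negative part. The first is nonnegative. The ratio $R$ in the second satisfies $(\ln R)^-\le 1/R$ and $\E[1/R]\le\E[\sum_x\PP(X=x|Z)]=1$. Expectation is therefore additive over finite sums of such integrands, even if some have mean $+\infty$.

\subsection{A Single Sequence}

This example is for orientation, and the main proof does not rely on it. Let $H_t=(X_1,\dots,X_t)$ be the history of a discrete sequence with unknown parameter $\theta$. The posterior predictions $\PP(X_{t+1}|H_t)$ multiply to $\PP(H_T)$, so
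$$\sum_{t=0}^{T-1}\ln\frac{1}{\PP(X_{t+1}|H_t)}\ =\ \ln\frac{1}{\PP(H_T|\theta)}+\ln\frac{\PP(H_T|\theta)}{\PP(H_T)}.$$
The right side has mean $\HH(H_T|\theta)+\II(H_T;\theta)$. This classical calculation gives Theorem 3.2 of \citet{jeon2024a} by inserting one likelihood. For meta-learning we insert two.

\section{Meta-Learning from Sequential Data}

\subsection{Data Generating Process}\label{sec:model}

We work in the model of \citet[Section 4.1]{jeon2024a}. A corpus has $M$ documents $D_m=(X^{(m)}_1,\dots,X^{(m)}_T)$, with tokens in a finite or countable vocabulary. The document parameters $\theta_1,\dots,\theta_M$ are iid given a meta parameter $\psi$. All parameters may take values in arbitrary measurable spaces.

Each token is drawn by an autoregressive rule, common to all documents, from the parameter and earlier tokens of its own document. Let $f(\cdot|\theta)$ be the pmf that this rule induces on whole documents. In symbols, the model is
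\begin{equation}\label{eq:model}
\PP\left(D_1=d_1,\dots,D_M=d_M\,\middle|\,\psi,\theta_{1:M}\right)=\prod_{n=1}^{M}f(d_n|\theta_n).
\end{equation}
Any measurable family of pmfs $f$ is allowed, so the tokens of a document may depend on one another in any way.

\subsection{Bayesian Error}

Let $H_{m,t}=(D_1,\dots,D_{m-1},X^{(m)}_1,\dots,X^{(m)}_t)$. Thus $H_{1,0}$ is empty, $H_{m+1,0}=H_{m,T}$, and $H_{M,T}$ is the corpus. The posterior predictor is $\hat P_{m,t}=\PP(X^{(m)}_{t+1}\in\cdot\,|H_{m,t})$. As in \citet{jeon2024a}, the quantity of interest is defined as its average log-loss,
$$\LL_{M,T}=\frac{1}{MT}\sum_{m=1}^{M}\sum_{t=0}^{T-1}\E\left[-\ln\hat P_{m,t}\left(X^{(m)}_{t+1}\right)\right].$$
By Gibbs' inequality, no predictor based on the same history does better. This motivates the definition but plays no part in the proof.

\subsection{Achievable Bayesian Error}

We now prove Theorem 4.2 of \citet{jeon2024a}. Both sides are allowed to be $+\infty$.

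\begin{theorem}{\bf (error decomposition)}\label{th:main}
For all positive integers $M,T$ and every $m\in\{1,\dots,M\}$,
$$\LL_{M,T}
=\underbrace{\frac{\HH(H_{M,T}|\theta_{1:M})}{MT}}_{\substack{\text{irreducible}\\ \text{error}}}
+\underbrace{\frac{\II(H_{M,T};\psi)}{MT}}_{\substack{\text{meta-estimation}\\ \text{error}}}
+\underbrace{\frac{\II(D_m;\theta_m|\psi)}{T}}_{\substack{\text{intra-document}\\ \text{estimation error}}}.$$
\end{theorem}

\begin{proof}
Write $H=H_{M,T}$, $F_n=\PP(D_n|\theta_n,\psi)=f(D_n|\theta_n)$, and $G_n=\PP(D_n|\psi)$. The factors in \eqref{eq:model} are functions of $\theta_{1:M}$ alone. Given $\psi$, they are independent with means $\PP(D_n=d_n|\psi)$. Averaging \eqref{eq:model} given $\theta_{1:M}$, and separately given $\psi$, therefore shows that almost surely
\begin{equation}\label{eq:products}
\PP(H|\theta_{1:M})=\prod_{n=1}^M F_n,
\qquad
\PP(H|\psi)=\prod_{n=1}^M G_n .
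\end{equation}
Hence
\begin{align*}
MT\,\LL_{M,T}
&\overset{(a)}{=}\E\left[\ln\frac{1}{\PP(H)}\right]\\
&\overset{(b)}{=}\E\left[\ln\frac{1}{\prod_n F_n}+\ln\frac{\prod_n G_n}{\PP(H)}+\sum_{n=1}^{M}\ln\frac{F_n}{G_n}\right]\\
&\overset{(c)}{=}\HH(H|\theta_{1:M})+\II(H;\psi)+M\,\II(D_m;\theta_m|\psi),
\end{align*}
where $(a)$ holds because the predictions $\hat P_{n,t}(X^{(n)}_{t+1})=\PP(H_{n,t+1})/\PP(H_{n,t})$ multiply to $\PP(H)$, $(b)$ holds because every $F_n$ and $G_n$ cancels, and $(c)$ follows from \eqref{eq:products} and the definitions \eqref{eq:defs}, since $(\psi,\theta_n,D_n)$ has the same law for every $n$.
\end{proof}

The proof gives slightly more than the statement.

\begin{remark}
Steps $(a)$ and $(b)$ hold before taking expectations. The bracket in $(b)$ thus decomposes the loss actually incurred, on almost every realization. Its first term is the loss of the predictor that knows $\theta_{1:M}$. Omitting that term shows that the expected excess loss over this predictor is $\II(H;\psi)+M\,\II(D_m;\theta_m|\psi)$. This is the two-term form of the theorem, and it holds even when the irreducible error is infinite.
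\end{remark}

\begin{remark}
That all documents share one rule is used only to collect $M$ equal terms in $(c)$. If documents have different rules or lengths, the same proof decomposes the total loss with $\sum_n\II(D_n;\theta_n|\psi)$ as the last term. The shared rule, which is implicit in \citet{jeon2024a}, cannot be dropped from the theorem as stated. For example, take $M=2$, $T=1$, constant $\psi$, and independent fair bits $\theta_1,\theta_2$, with $D_1=\theta_1$ and $D_2=0$. Then $\II(D_m;\theta_m|\psi)$ is $\ln 2$ for $m=1$ and $0$ for $m=2$.
\end{remark}

\subsection{Discussion of Results}

The proof of \citet{jeon2024a} is already short on the page, so the useful comparison is in what a reader must verify. Their argument has three ingredients that ours does not need.

\begin{enumerate}
\item \emph{A token-level decomposition.} The loss of each token is written as an entropy plus an expected KL divergence, and the latter is identified with $\II(X^{(m)}_{t+1};\psi,\theta_m|H_{m,t})$. Their main text takes this step from their Theorem 3.2, and their appendix writes it out.
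\item \emph{Five applications of chain rules.} Entropies are summed over tokens and then over documents. Informations are summed over tokens, split between $\psi$ and $\theta_m$, and then summed over documents.
\item \emph{Three changes of conditioning in the presence of a history.} The variable $\psi$ is removed from one conditional entropy, $\theta_m$ is replaced by $\theta_{1:M}$ in another, and the earlier documents are removed from $\II(D_m;\theta_m|\psi,H_{m-1,T})$. Each change calls for a conditional independence check.
\end{enumerate}

In their place we use one telescoping product, the factorizations \eqref{eq:products}, and a cancellation. Both proofs use the symmetry between documents. The saving comes from the order of operations. A chain rule is itself an averaged product rule for probabilities, and once the loss has been split by token, each part needs its own chain rules to be put back together. Multiplying the predictions first removes the partial histories before any parameter is introduced. As a result, the only entropies and mutual informations in our proof are those in the statement.

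The original argument can also be condensed by quoting more. One may apply the single-sequence theorem to the whole corpus with parameter $(\psi,\theta_{1:M})$, split the resulting information by the chain rule, and invoke additivity of conditional mutual information over conditionally independent pairs. That route rests on three auxiliary identities, each proved by its own likelihood calculation, where ours makes one such calculation in total. The itemized count above refers to the January 2024 text. We have not made a line-by-line comparison with the later presentations \citep{jeon2024b,jeonvanroy2024}.

\section{Conclusion}

We derived the error decomposition of Jeon, Lee, Lei, and Van Roy, in full generality, from the definitions of its terms. The theorem is the expected logarithm of an identity among three likelihoods of the corpus. This also explains why it needs no mixing assumption: after the predictions are multiplied, each document is a single discrete random variable whose internal structure is never examined. That structure matters only when one bounds the terms in a particular model, such as a mixture of transformers, which is a separate problem that we have not revisited.

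\begin{thebibliography}{99}

\bibitem[Baxter(1997)]{baxter1997}
J.~Baxter.
A Bayesian/information theoretic model of learning to learn via multiple task sampling.
\emph{Machine Learning}, 28:7--39, 1997.

\bibitem[Dawid(1984)]{dawid1984}
A.~P. Dawid.
Statistical theory: the prequential approach.
\emph{Journal of the Royal Statistical Society, Series A}, 147(2):278--292, 1984.

\bibitem[Feder and Merhav(1996)]{feder1996}
M.~Feder and N.~Merhav.
Hierarchical universal coding.
\emph{IEEE Transactions on Information Theory}, 42(5):1354--1364, 1996.

\bibitem[Feder and Urbanke(2026)]{feder2026}
M.~Feder and R.~Urbanke.
Learning source structure: Bayesian prediction with transformers.
arXiv:2610.18725, 2026.

\bibitem[Haussler and Opper(1997)]{haussler1997}
D.~Haussler and M.~Opper.
Mutual information, metric entropy and cumulative relative entropy risk.
\emph{Annals of Statistics}, 25(6):2451--2492, 1997.

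\bibitem[Jeon et~al.(2024a)]{jeon2024a}
H.~J. Jeon, J.~D. Lee, Q.~Lei, and B.~Van~Roy.
An information-theoretic analysis of in-context learning.
arXiv:2401.15530, version of January 2024.

\bibitem[Jeon et~al.(2024b)]{jeon2024b}
H.~J. Jeon, J.~D. Lee, Q.~Lei, and B.~Van~Roy.
An information-theoretic analysis of in-context learning.
In \emph{International Conference on Machine Learning}, PMLR 235:21522--21554, 2024.

\bibitem[Jeon and Van~Roy(2024)]{jeonvanroy2024}
H.~J. Jeon and B.~Van~Roy.
Information-theoretic foundations for machine learning.
arXiv:2407.12288, 2024.

\bibitem[Jose et~al.(2022)]{jose2022}
S.~T. Jose, S.~Park, and O.~Simeone.
Information-theoretic analysis of epistemic uncertainty in Bayesian meta-learning.
In \emph{International Conference on Artificial Intelligence and Statistics}, 2022. arXiv:2106.00252.

\bibitem[Merhav and Feder(1998)]{merhav1998}
N.~Merhav and M.~Feder.
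Universal prediction.
\emph{IEEE Transactions on Information Theory}, 44(6):2124--2147, 1998.

\bibitem[Pinsker(1964)]{pinsker1964}
M.~S. Pinsker.
\emph{Information and Information Stability of Random Variables and Processes}.
Holden-Day, 1964.

\bibitem[Wakayama and Suzuki(2026)]{wakayama2026}
T.~Wakayama and T.~Suzuki.
In-context learning is provably Bayesian inference: a generalization theory for meta-learning.
In \emph{International Conference on Machine Learning}, 2026.

\bibitem[Xie et~al.(2022)]{xie2022}
S.~M. Xie, A.~Raghunathan, P.~Liang, and T.~Ma.
An explanation of in-context learning as implicit Bayesian inference.
In \emph{International Conference on Learning Representations}, 2022.

\bibitem[Xu and Raginsky(2022)]{xu2022}
A.~Xu and M.~Raginsky.
Minimum excess risk in Bayesian learning.
\emph{IEEE Transactions on Information Theory}, 68(12), 2022. arXiv:2012.14868.

\end{thebibliography}

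\end{document}
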